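# On Playing Golf Nervously: Sharp Moment Bounds for the Gittins Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player pays to advance any of several independent finite Markov chains until one of them, or more generally a base of a given matroid, has reached its target. The Gittins strategy is known to minimize the expected cost. We prove that, for all real $p\ge 1$ at once, it minimizes the $p$-th moment of the cost to within the factor $p!$, and that this factor is best possible for each $p$.

For any penalty function whose derivative is non-negative, non-decreasing and convex, the Gittins strategy does at least as well as a rival whose cost is multiplied by an independent exponential variable of mean 1. For non-negative, non-decreasing concave penalties it is optimal to within $e/(e-1)$, and this constant is also sharp.

## 1 Introduction

The cheapest plan on average is not always the most comfortable one. A traveler may prefer a slow train to a quick but erratic bus, and a laboratory may prefer a long, reliable procedure to a short one which has to be repeated until it works. It is natural to ask how much risk a person takes on by attending only to averages.

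Here is a small example. A prize can be bought outright for \$100, or pursued with lottery tickets which cost 99 cents each and win with probability $1/100$. Buying tickets is better on average, by a dollar. But the resulting bill is nearly exponential in distribution, so its second moment is almost twice that of the sure thing, and its third moment almost six times as large. Can a more complicated game make matters worse?

The games we have in mind are those of Dumitriu, Tetali and Winkler [5]. Each of several tokens sits on its own finite Markov chain, and the player pays to move tokens of her choice until one reaches its target. The main theorem of [5] assigns a *grade* to every state, and says that expected cost is minimized exactly by the *Gittins strategies*, which always move a token of least grade. Gupta, Jiang, Scully and Singla [9] extended this optimality to games in which the tokens reaching their targets must span a matroid, such as any $k$ of $n$ tokens, or the edges of a spanning tree.

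Both results concern only the mean. A rival who cares about the tenth moment may ignore the grades, abandon promising tokens, and change course according to what he has already spent. Nevertheless, we show that the lottery is the worst case. If $T_\Gamma$ is the cost of a Gittins strategy and $T_\sigma$ that of any other strategy, then
$$\mathrm E\,T_\Gamma^{\,p}\le p!\;\mathrm E\,T_\sigma^{\,p}\qquad\text{for every real }p\ge1,$$
where $p!=\int_0^\infty x^pe^{-x}\,dx$. The factor does not depend on the chains, their number or the matroid. The case $p=1$ is the optimality statement of [5] and [9].

The main theorem, in Section 4, also covers penalties other than powers. Concave penalties are treated in Section 5 and earlier work in Section 6. Section 7 shows that the constants cannot be improved.

## 2 Systems, Games and Strategies

A *Markov system* consists of a finite Markov chain with transition probabilities $p_{v,u}$, a starting state, a target $t$, and a cost $C_v>0$ for moving from each state $v\neq t$. The target is different from the starting state and is accessible from every state.

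A *game* consists of $n$ independent systems, each carrying a token, and a matroid $M$ of positive rank on $\{1,\dots,n\}$. A token at its target is *home*. A *strategy* repeatedly chooses a token which is not home, on the basis of what it has seen, and pays to move it. It may stop only when the home tokens span $M$; for convenience we allow it to continue beyond that point. The game of [5] is the case where $M$ is uniform of rank 1.

A randomized strategy is a mixture of deterministic ones, and our theorems are preserved under mixing. We therefore consider only deterministic strategies, which may depend on the whole history.

We draw the full trajectory $v_i(0),\dots,v_i(N_i)$ of each token, from start to target, in advance. All strategies are run on the same trajectories. The $k$-th move of token $i$ is called *move $(i,k)$*, and its cost is $c_{i,k}=C_{v_i(k-1)}$. Each $N_i$ has an exponential tail, so the cost of any strategy has finite moments of all orders.

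A quantity is *known before move $(i,k)$* if it is a function of $v_i(0),\dots,v_i(k-1)$ and the full trajectories of the other tokens.

**Remark 2.1.** From these data we can simulate a strategy until it stops or asks for move $(i,k)$. Hence it is known before that move whether the strategy makes it. If it does, its history up to the move is known. If it does not, its entire run is known.

We need two classical facts about matroids. The first concerns the *greedy algorithm*, which repeatedly selects a lightest element not spanned by those already selected. However ties are broken, it produces a base of minimum weight, and the weight of its last selection is the least $x$ for which the elements of weight at most $x$ span (see [15]). The second is the following.

**Theorem 2.2 (Brualdi [2]).** *If $A$ and $B$ are bases of a matroid, there is a bijection $\pi:A\setminus B\to B\setminus A$ such that $(A\setminus\{i\})\cup\{\pi(i)\}$ is a base for every $i\in A\setminus B$.*

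## 3 Grades and Weights

Suppose a single system is played from state $v$, with a reward $g\ge0$ at the target and the right to quit at any time. The best expected profit $h(v,g)$ satisfies $h(t,g)=g$ and
$$h(v,g)=\max\Big\{0,\;-C_v+\sum_u p_{v,u}\,h(u,g)\Big\}\qquad(v\ne t).$$
The second entry is a convex, non-decreasing and unbounded function of $g$, and is negative at $0$. Its unique zero is the *grade* $\gamma_v$ of [5]. Thus $h(v,g)$ is zero for $g\le\gamma_v$, and equals the second entry for $g\ge\gamma_v$.

Define the *level* of move $(i,k)$ and the *weight* of token $i$ by
$$\ell_{i,k}=\max_{0\le j<k}\gamma_{v_i(j)},\qquad W_i=\ell_{i,N_i}.$$
These take finitely many values, all positive. For $1\le k<N_i$, we say that token $i$ is *ahead* after move $k$ if $\gamma_{v_i(k)}<\ell_{i,k}$. In that case $\ell_{i,k+1}=\ell_{i,k}$; otherwise $\ell_{i,k+1}=\gamma_{v_i(k)}$. A token which has not moved is not ahead.

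Our first lemma is the fair-game argument of Weber [16] and of [5], with variable stakes.

**Lemma 3.1.** *Fix $i$, and let $\alpha_1,\dots,\alpha_{N_i}$ be non-negative, uniformly bounded "stakes", with $\alpha_k$ known before move $(i,k)$.*

*(a) If $\alpha_{k+1}\le\alpha_k$ whenever the token is ahead after move $k$, then $\mathrm E\sum_k\alpha_kc_{i,k}\ge \mathrm E[\alpha_{N_i}W_i]$.*

*(b) If $\alpha_{k+1}\ge\alpha_k$ whenever the token is ahead after move $k$, then $\mathrm E\sum_k\alpha_kc_{i,k}\le \mathrm E[\alpha_{N_i}W_i]$.*

*Proof.* Put $H_0=0$ and $H_k=h(v_i(k),\ell_{i,k})\ge 0$. Then $H_{N_i}=W_i$, and for $k<N_i$ we have $H_k=0$ unless the token is ahead.

We also have $h(v_i(k-1),\ell_{i,k})=H_{k-1}$, since either the level is unchanged or both sides vanish. As $\ell_{i,k}\ge\gamma_{v_i(k-1)}$, the conditional expectation of $H_k$, given what is known before move $(i,k)$, is therefore $H_{k-1}+c_{i,k}$. Hence
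$$\mathrm E\sum_k\alpha_kc_{i,k}=\mathrm E\sum_k\alpha_k(H_k-H_{k-1})=\mathrm E\Big[\alpha_{N_i}W_i+\sum_{k<N_i}(\alpha_k-\alpha_{k+1})H_k\Big].$$
The terms are bounded and $\mathrm E N_i<\infty$, so these sums converge absolutely. Both claims follow. $\square$

Call a token *live* if it is not spanned by the tokens already home. A *Gittins strategy* $\Gamma$ always moves a live token whose current grade is least, breaking ties in any manner, and stops when no token is live.

**Lemma 3.2.** *Let $\Gamma$ be a Gittins strategy.*

*(a) When $\Gamma$ makes move $(i,k)$, no other token is ahead, and every other live token has grade at least $\ell_{i,k}$.*

*(b) If token $i$ is ahead after this move, then $\Gamma$ makes move $(i,k+1)$ next.*

*(c) The order in which tokens come home is a run of the greedy algorithm for the weights $W_i$.*

*Proof.* Suppose no token is ahead, as at the start. Then $\Gamma$ chooses a live token $i$ of least grade $g$, and its move has level $g$. While $i$ is ahead, its level stays at $g$ and its grade is below $g$, so $\Gamma$ must keep moving it. When it comes home or ceases to be ahead, again no token is ahead. This proves (a) and (b).

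At the last move of $i$, part (a) shows that every other live token has grade, and hence weight, at least $W_i$. This proves (c). $\square$

From now on we fix a Gittins strategy $\Gamma$, with cost $T=T_\Gamma$, and an arbitrary *rival* strategy $\sigma$, with cost $T_\sigma$. Let $A$ and $B$ be the sets of tokens which they respectively bring home.

Write $w(S)=\sum_{i\in S}W_i$, and put $W=w(A)$. Let $L$ be the weight of the last token which $\Gamma$ brings home. By Lemma 3.2(c), $W$ is the minimum weight of a base, and both $W$ and $L$ are non-decreasing functions of $(W_1,\dots,W_n)$.

It will help to let the rival sell back, at their weights, any tokens he does not need. For a spanning set $S$, define the *refund*
$$\rho(S)=w(S)-\min\{w(S'):S'\subseteq S\text{ is a base}\}.$$
The rival's *net cost* is $Z=T_\sigma-\rho(B)$. It is at most $T_\sigma$, and may be negative.

**Lemma 3.3.** *If $\Theta\ge0$ is a function of $(W_1,\dots,W_n)$ which is non-decreasing in each argument, then $\mathrm E[\Theta Z]\ge \mathrm E[\Theta W]$.*

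*Proof.* Fix $i$. If $\sigma$ makes move $(i,k)$, let $\alpha_k$ be the value of $\Theta$ with $W_i$ replaced by $\ell_{i,k}$. Otherwise let $\alpha_k=0$. Then $\alpha_k\le\Theta$, and Lemma 3.1(a) applies because the level does not change while the token is ahead. Summing over $i$ gives $\mathrm E[\Theta T_\sigma]\ge \mathrm E[\Theta\,w(B)]$. Finally, $w(B)-\rho(B)\ge W$. $\square$

We measure *time* by the amount $\Gamma$ has spent. A move of cost $c$ occupies an interval $[r,r+c)$, and its outcome is seen at time $r+c$. We write $x_+=\max(x,0)$ and $\mathrm E[X;F]=\mathrm E[X\mathbf 1_F]$.

**Lemma 3.4.** *If $\theta:(0,\infty)\to[0,\infty)$ is non-increasing and $s\ge0$, then*
$$\mathrm E[\theta(W)(T-s)_+]\le \mathrm E[\theta(W)\,W;\ T>s].$$

*Proof.* Fix $i$. Let $\beta_k$ be the fraction of move $(i,k)$ which falls after time $s$, with $\beta_k=0$ if $\Gamma$ does not make that move. Let $W^{(k)}\le W$ be the minimum weight of a base when $W_i$ is replaced by $\ell_{i,k}$.

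The stakes $\alpha_k=\beta_k\theta(W^{(k)})$ satisfy the hypothesis of Lemma 3.1(b), by Remark 2.1 and Lemma 3.2(b). Moreover $\alpha_k\ge\beta_k\theta(W)$ and $\alpha_{N_i}\le\theta(W)\mathbf 1\{i\in A,\ T>s\}$. Now sum over $i$. $\square$

Taking $\Theta=\theta=1$ and $s=0$, we recover the known optimality of $\Gamma$ in the form
$$\mathrm E\,T\le \mathrm E\,W\le \mathrm E\,Z\le \mathrm E\,T_\sigma.\tag{1}$$

## 4 The Gittins Strategy Beyond the Mean

Let $\xi$ be an exponential random variable of mean 1, independent of the game. Note that $\mathrm E\,\xi^p=p!$.

**Theorem 4.1.** *Let $\Gamma$ be a Gittins strategy and $\sigma$ any strategy, in a game as defined in Section 2.*

*(a) For every real $p\ge1$, we have $\mathrm E\,T_\Gamma^{\,p}\le p!\;\mathrm E\,T_\sigma^{\,p}$.*

*(b) If $\varphi:[0,\infty)\to\mathbb R$ has a non-negative, non-decreasing and convex derivative, then $\mathrm E\,\varphi(T_\Gamma)\le \mathrm E\,\varphi(\xi T_\sigma)$.*

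Part (b) contains part (a) for $p\ge2$, and (1) is the case $p=1$. We first treat $1<p<2$, and then prove (b).

Call a move *shared* if both strategies make it, *skipped* if only $\Gamma$ makes it, and *extra* if only $\sigma$ makes it.

### 4.1 Moments Between One and Two

The key fact here is that $\Gamma$ remains exactly optimal when the trajectories are reweighted by a suitable function of $W$, even though the reweighting can destroy their independence.

**Lemma 4.2.** *Suppose $\theta:(0,\infty)\to[0,\infty)$ is non-decreasing and $\theta(x)/x$ is non-increasing. Then $\mathrm E[\theta(W)T]\le \mathrm E[\theta(W)T_\sigma]$.*

*Proof.* Shared moves contribute equally to both sides, so we compare skipped moves with extra ones.

A token which lies in every base has no skipped moves. For any other token $i$, let $b_i\ge W$ be the minimum weight of a base avoiding $i$. This depends only on the other trajectories. Stake $\theta(b_i)$ on each skipped move of $i$, and nothing on its other moves. If $i$ is ahead after a skipped move, then its next move is also skipped, by Lemma 3.2(b). Lemma 3.1(b) therefore gives
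$$\mathrm E[\theta(W)\cdot(\text{cost of skipped moves})]\le \mathrm E\sum_{i\in A\setminus B}\theta(b_i)W_i.\tag{2}$$

Next, stake $\theta(W)$ on each extra move and nothing on the others. This is permitted because, if $\Gamma$ does not make a move, then its whole run, and hence $W=w(A)$, is known before that move. If $i$ is ahead after move $k$ and move $(i,k+1)$ is extra, then move $(i,k)$ is also extra, again by Lemma 3.2(b). So Lemma 3.1(a) gives
$$\mathrm E[\theta(W)\cdot(\text{cost of extra moves})]\ge \mathrm E[\theta(W)\,w(B\setminus A)].\tag{3}$$

Choose a base $B'\subseteq B$, and take $\pi:A\setminus B'\to B'\setminus A$ from Theorem 2.2. For $i\in A\setminus B$ we have $0\le b_i-W\le W_{\pi(i)}-W_i$ and $W_i\le W$. Thus
$$\theta(b_i)W_i\le\theta(W)\frac{b_i}{W}W_i=\theta(W)\Big(W_i+\frac{W_i}{W}(b_i-W)\Big)\le\theta(W)W_{\pi(i)}.$$
Since $\pi$ is injective, the right side of (2) is at most the right side of (3). $\square$

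*Proof of Theorem 4.1(a) for $1<p<2$.* Let $\varphi(x)=x^p$. For $s\ge0$ and $z>0$, put
$$m(s,z)=\mathrm E\,\varphi'(s+\xi z),\qquad \kappa(s,z)=\mathrm E\,\varphi''(s+\xi z)=\frac{\partial m}{\partial s}(s,z).$$
Then $m(0,z)=p!\,z^{p-1}$. The function $\kappa$ is finite, positive and non-increasing in both arguments.

Integration by parts against the exponential density gives $\varphi'(s)=m(s,z)-z\kappa(s,z)$. Integrating this over $0\le s\le x$ yields
$$x^p=p!\,z^{p-1}x+\int_0^x(x-s-z)\,\kappa(s,z)\,ds.$$
Put $x=T$ and $z=W$, and take expectations:
$$\mathrm E\,T^p=p!\;\mathrm E[W^{p-1}T]+\int_0^\infty \mathrm E\big[(T-s-W)\,\kappa(s,W);\ T>s\big]\,ds.$$
The integrand is non-positive by Lemma 3.4. By Lemma 4.2, then, $\mathrm E\,T^p\le p!\,Y$, where $Y=\mathrm E[W^{p-1}T_\sigma]$.

Lemma 3.3 gives $\mathrm E\,W^p\le Y$. Hence, by Hölder's inequality,
$$Y\le(\mathrm E\,W^p)^{1-1/p}(\mathrm E\,T_\sigma^p)^{1/p}\le Y^{1-1/p}(\mathrm E\,T_\sigma^p)^{1/p}.$$
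Thus $Y\le \mathrm E\,T_\sigma^p$, as required. $\square$

### 4.2 The Rival's Balance

For part (b) we keep track of what the rival would still owe if he inherited the work done by $\Gamma$. Let $A_r$ be the set of tokens which $\Gamma$ has brought home by time $r$, and let $D_r$ be the amount it has spent on shared moves by then. The rival's *balance* is
$$Z_r=T_\sigma-D_r-\rho(B\cup A_r),\qquad 0\le r<T.$$

The balance starts at $Z_0=Z$ and never increases. It falls at unit speed during shared moves and is constant during skipped ones. It jumps only when $\Gamma$ brings home a token $i\notin B$. It then falls by at least $W_i$, because enlarging a set cannot increase the weight of its lightest base.

**Lemma 4.3.** *Fix $s\ge0$, and condition on a history of $\Gamma$ up to time $s$ for which $T>s$. The rest of the play of $\Gamma$ is then a Gittins strategy for a new game, with cost $T-s$. In that game there is a rival whose balance at time $r$ is $Z_{s+r}$, and for whom each remaining move of $\Gamma$ is shared or skipped just as before.*

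*Proof.* The conditioning fixes an initial segment of each trajectory and leaves the continuations independent. The new game has the tokens outside $A_s$, starting from their current states, and the contracted matroid $M/A_s$.

One adjustment is needed for the move $(i,k)$ in progress. We start token $i$ on a new state which has the same outgoing transitions as $v_i(k-1)$, and whose cost is the unpaid part of $c_{i,k}$. The grade of this state is at most that of $v_i(k-1)$, and all other grades are unchanged. So the rest of $\Gamma$ is a Gittins strategy.

The new rival simulates $\sigma$ from the beginning, using the recorded outcomes of completed moves and paying only for what is still unpaid. He spends $T_\sigma-D_s$ and brings home $B\setminus A_s$, which spans $M/A_s$. It remains to show that, for every spanning set $S\supseteq A_s$, the refund of $S\setminus A_s$ in the new game equals $\rho(S)$.

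By Lemma 3.2(a), no token other than $i$ is ahead, so only the weight of $i$ can have changed. If it has changed, then it has decreased, and its old value was $\ell_{i,k}$. In that case Lemma 3.2(a) shows that $i$ is a lightest live token under both weightings.

By Lemma 3.2(c), the greedy algorithm on $S$ with the old weights may begin by selecting $A_s$. If the weight of $i$ has changed and $i\in S$, let it select $i$ next. Its selections after $A_s$ then also form a greedy run on $S\setminus A_s$ in the new game. The same tokens are left over in the two games, and none of them has changed weight. The refunds are therefore equal. $\square$

Applying (1) to the new game and averaging over histories, we get
$$\mathrm E(T-s)_+\le \mathrm E[Z_s;\ T>s].\tag{4}$$

The next lemma is the heart of the proof. For $a>0$, let $K_a$ be the total cost of the skipped moves during which the balance exceeds $a$. Let $F_a$ be the event that the balance equals $a$ at some interior time of a shared move.

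**Lemma 4.4.** *For every $a>0$,*
$$\mathrm E\,K_a+a\Pr[F_a]\le \mathrm E[Z;\ Z>a].$$

*Proof.* Stake 1 on each move counted in $K_a$, and 0 on the others. Before a skipped move, the whole run of $\sigma$ and the history of $\Gamma$ up to that move are known. These determine the balance during the move, so the stakes are permitted.

If a token is ahead after a counted move, its next move follows at once, is skipped, and sees the same balance. By Lemma 3.1(b), therefore, $\mathrm E\,K_a\le \mathrm E\,w(J)$, where $J\subseteq A\setminus B$ is the set of tokens whose last move is counted.

We claim that for all trajectories,
$$w(J)+a\mathbf 1_{F_a}+(Z-W)\mathbf 1\{L>a\}\le Z\,\mathbf 1\{Z>a\}.\tag{5}$$
This suffices, since the third term has non-negative expectation by Lemma 3.3. There are three cases.

1. *$Z\le a$.* Here $J$ is empty and $F_a$ fails. If $L>a$ then $W\ge L>Z$, so the left side of (5) is non-positive.

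2. *$Z>a$ and $L>a$.* We need $w(J)+a\mathbf 1_{F_a}\le W$, which is clear if $F_a$ fails. If $F_a$ holds, the final move of $\Gamma$ is either shared or made with balance below $a$. So the last token home is not in $J$, and $w(J)\le W-L<W-a$.

3. *$Z>a$ and $L\le a$.* We need $w(J)+a\mathbf 1_{F_a}\le Z$. If $F_a$ holds, all the tokens of $J$ come home before the balance reaches $a$. Each lowers the balance by at least its weight, so $w(J)\le Z-a$. If $F_a$ fails, we may assume $J\neq\emptyset$; let $j$ be its last member to come home. The balance exceeds $a$ during the last move of $j$, so $w(J\setminus\{j\})<Z-a$. Since $W_j\le L\le a$, we get $w(J)\le Z$. $\square$

Call $f:\mathbb R\to\mathbb R$ *admissible* if it is continuous and non-decreasing, vanishes on $(-\infty,0]$, and is continuously differentiable on $(0,\infty)$. For such $f$, when $r<T$ and $Z_r>0$, put
$$\Lambda_r(f)=\begin{cases}f(Z_r)&\text{if the move at time }r\text{ is skipped,}\\ Z_rf'(Z_r)&\text{if it is shared.}\end{cases}$$
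In all other cases put $\Lambda_r(f)=0$.

**Lemma 4.5.** *For every admissible $f$ and every $s\ge0$,*
$$\int_s^\infty \mathrm E\,\Lambda_r(f)\,dr\le \mathrm E[Z_sf(Z_s);\ T>s].$$

*Proof.* Multiply the inequality of Lemma 4.4 by $f'(a)$ and integrate over $a>0$. The integral of $K_af'(a)$ equals the integral of $f(Z_r)$ over the skipped moves. The balance never increases, and falls at unit speed during shared moves, so the integral of $af'(a)\mathbf 1_{F_a}$ equals the integral of $\Lambda_r(f)$ over the shared moves. The right side becomes $\mathrm E[Zf(Z)]$.

This is the case $s=0$. For general $s$, apply it to the new game of Lemma 4.3 and average over histories. $\square$

### 4.3 Completing the Proof

*Proof of Theorem 4.1(b).* The hypotheses on $\varphi$ give a representation
$$\varphi(x)=\varphi(0)+\varphi'(0)\,x+\int_{[0,\infty)}(x-y)_+^2\,\mu(dy),$$
with $\varphi'(0)\ge0$ and $\mu$ a non-negative measure. In view of (1), it is enough to show that for each $y\ge0$,
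$$\mathrm E(T-y)_+^2\le \mathrm E(\xi T_\sigma-y)_+^2.\tag{6}$$

For $z>0$ define
$$m_s(z)=z\,e^{-(y-s)/z}\quad(0\le s\le y),\qquad f_s(z)=e^{-(y-s)/z}\quad(0\le s<y),$$
and let these functions vanish for $z\le0$. All are admissible. For $u\le y$ we have $m_u=m_0+\int_0^uf_s\,ds$, and the same identity holds for the derivatives at $z>0$. Put
$$Q=\int_0^\infty \mathrm E\,\Lambda_r(m_{\min(r,y)})\,dr,\qquad I=\int_0^y \mathrm E[m_s(Z_s);\ T>s]\,ds,$$
and note that $I\le y\,\mathrm E\,T_\sigma<\infty$.

We bound $Q$ from both sides. Since $\Lambda_r$ is linear and $zf_s(z)=m_s(z)$, Lemma 4.5 gives
$$Q=\int_0^\infty \mathrm E\,\Lambda_r(m_0)\,dr+\int_0^y\!\!\int_s^\infty \mathrm E\,\Lambda_r(f_s)\,dr\,ds\;\le\; \mathrm E[Z\,m_0(Z)]+I.$$
All integrands are non-negative, so the order of integration is immaterial.

On the other hand, $zm_s'(z)\ge m_s(z)$ for $z>0$. Hence $\Lambda_r(m_s)\ge m_s(Z_r)$ for all $r<T$, whether the move is shared or skipped. Since $m_y(z)=z_+$, inequality (4) gives
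$$Q\ge I+\int_y^\infty \mathrm E[Z_r;\ T>r]\,dr\ge I+\int_y^\infty \mathrm E(T-r)_+\,dr=I+\tfrac12\,\mathrm E(T-y)_+^2.$$

Cancel $I$. As $zm_0(z)$ is non-decreasing and $Z\le T_\sigma$, we conclude that
$$\mathrm E(T-y)_+^2\le2\,\mathrm E[Z\,m_0(Z)]\le2\,\mathrm E\big[T_\sigma^2e^{-y/T_\sigma}\big]=\mathrm E(\xi T_\sigma-y)_+^2.$$
This is (6), and Theorem 4.1 is proved. $\square$

Part (b) also controls exponential moments. If $\lambda>0$ and $\lambda T_\sigma<1$ almost surely, it gives $\mathrm E\,e^{\lambda T_\Gamma}\le \mathrm E[(1-\lambda T_\sigma)^{-1}]$.

## 5 Concave Penalties

A player who discounts the future, or whose losses are capped, has a concave penalty. For such players a single constant suffices.

**Theorem 5.1.** *Let $\Gamma$ and $\sigma$ be as in Theorem 4.1. If $\varphi:[0,\infty)\to[0,\infty)$ is non-decreasing and concave, then*
$$\mathrm E\,\varphi(T_\Gamma)\le\frac{e}{e-1}\,\mathrm E\,\varphi(T_\sigma).$$

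*Proof.* On $(0,\infty)$, such a function is a non-negative mixture of the functions $1$, $x$ and $\min(x,y)$ for $y>0$. By (1), we need only treat $\min(x,y)$. Lemma 3.4, with $s=0$ and $\theta(x)=\mathbf 1\{x\le y\}$, gives
$$\mathrm E\min(T,y)\le \mathrm E[T;\ W\le y]+y\Pr[W>y]\le \mathrm E\min(W,y).$$

Now fix a budget $b\ge0$. Stake 1 on each move of $\sigma$ which leaves its total outlay at most $b$, and 0 on all other moves. Lemma 3.1(a) gives
$$\mathrm E\min(T_\sigma,b)\ge \mathrm E[w(B);\ T_\sigma\le b]\ge \mathrm E[W;\ T_\sigma\le b].$$
It follows that
$$\mathrm E\min(W,y)\le \mathrm E\big[\min(T_\sigma,b)+y\,\mathbf 1\{T_\sigma>b\}\big].$$
Finally, average over $b\in[0,y]$, using the identity
$$\int_0^y\big(\min(x,b)+y\,\mathbf 1\{x>b\}\big)\frac{e^{b/y}}{(e-1)y}\,db=\frac{e}{e-1}\min(x,y).\qquad\square$$

## 6 Risk and the Gittins Index

The index theorem originates with Gittins and Jones [7]. The proof in [5] adapts that of Weber [16], and our levels are the rewards in the "teaser" game used there. The weights $W_i$ are the prevailing costs of [9], and they correspond to the capped values of Kleinberg, Waggoner and Weyl [12]. The identification of $\mathrm E\,W$ as the optimal expected cost belongs to that line of work. Later extensions allow switching costs (Li and Liu [14]) or choices within each system (Chawla, Christou, Harlev and Scully [3]), but keep expected cost as the objective.

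For exponential utility, Denardo, Park and Rothblum [4] showed that a priority rule is exactly optimal. Their rule is built from the given utility. Our theorems concern one fixed strategy, judged by many penalties at once.

The closest results we know of that kind concern greedy covering. Golovin, Gupta, Kumar and Tangwongsan [8] bounded all moments simultaneously for set cover. Al-Thani, Cui and Nagarajan [1] did so for adaptive submodular cover, where the items may be correlated but each is observed in a single step. For a covering function with values in $\{0,1\}$, their factor is $(p+1)^{p+1}$. The two settings overlap when independent tests, one of them certain to succeed, are tried until the first success. There Theorem 4.1 replaces $(p+1)^{p+1}$ by $p!$. In deterministic scheduling, Höhn and Jacobs [10] answered the analogous question for Smith's rule.

Several of our devices are borrowed. Running a rival strategy conditionally on the history of a greedy one is standard; see, for instance, [1]. The truncation in Section 5 is the one behind Lenglart's inequality [13], and the density used there comes from the rent-or-buy algorithm of Karlin, Manasse, McGeoch and Owicki [11].

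The classical argument of Garsia and Neveu (see [6]), applied to Lemma 3.4 with $\theta=1$, gives $\mathrm E\,T^p\le p^p\,\mathrm E\,W^p$. Together with Lemma 3.3 this yields the factor $p^p$. The new ingredients which bring the factor down to $p!$ are Lemmas 4.2 and 4.4.

## 7 Examples

In the following examples there are two tokens, and either one may be brought home.

### 7.1 A Sure Thing and a Lottery

The first token goes home in one move of cost 1, so its grade is 1. Each move of the second costs $g\delta$ and takes it home with probability $\delta$; otherwise it stays where it is. Its grade is $g$. As $\delta\to0$ and $g\to1$, the cost of bringing the second token home converges in distribution to $\xi$.

Take $g=1-\delta$. The only Gittins strategy plays the lottery, while the rival can have $T_\sigma=1$. By Fatou's lemma and Theorem 4.1,
$$\mathrm E\,T_\Gamma^{\,p}\to p!\qquad\text{and}\qquad \mathrm E\,\varphi(T_\Gamma)\to \mathrm E\,\varphi(\xi)$$
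for every $p\ge1$ and every $\varphi$ allowed in part (b). So both parts of Theorem 4.1 are sharp.

Now take $g=1+\delta$. The only Gittins strategy pays 1. A rival who plays the lottery has $\mathrm E\min(T_\sigma,1)\to1-1/e$. So the constant in Theorem 5.1 is sharp.

### 7.2 Convexity Is Not Enough

One might guess that Theorem 4.1(b) holds for every non-decreasing convex $\varphi$. It does not.

Give each system a "stuck" state, from which the token goes home in one move of cost 10. The first move of token 1 costs $0.005$, and takes it home with probability $0.005$. The first move of token 2 costs $0.05$, and with probability $0.1$ takes it to a state from which it goes home at cost $0.5$. In all other cases the first move leaves the token stuck.

Both starting states have grade 1. Let $\Gamma$ and $\sigma$ be Gittins strategies which begin with tokens 1 and 2 respectively. By (1), they have the same expected cost.

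Put $y=0.01$, so that $\mathrm E(y-T_\Gamma)_+=y^2/4$. The cost $T_\sigma$ takes the values $0.55$, $0.055$ and $10.055$ with probabilities $0.1$, $0.0045$ and $0.8955$. Hence $\mathrm E[1/T_\sigma]<0.4$, and
$$\mathrm E(y-\xi T_\sigma)_+\le\frac{y^2}{2}\,\mathrm E[1/T_\sigma]<\frac{y^2}{5}.$$
Since $(x-y)_+=x-y+(y-x)_+$, it follows that $\mathrm E(T_\Gamma-y)_+>\mathrm E(\xi T_\sigma-y)_+$. Thus the exponent 2 in (6) cannot be replaced by 1.

## References

[1] H. Al-Thani, Y. Cui and V. Nagarajan, Minimum cost adaptive submodular cover, arXiv:2208.08351.

[2] R.A. Brualdi, Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* **1** (1969), 161–167.

[3] S. Chawla, D. Christou, A. Harlev and Z. Scully, Combinatorial selection with costly information, arXiv:2412.03860.

[4] E.V. Denardo, H. Park and U.G. Rothblum, Risk-sensitive and risk-neutral multiarmed bandits, *Math. Oper. Res.* **32** (2007), 374–394.

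[5] I. Dumitriu, P. Tetali and P. Winkler, On playing golf with two balls, *SIAM J. Discrete Math.* **16** (2003), 604–615.

[6] A.M. Garsia, On a convex function inequality for martingales, *Ann. Probab.* **1** (1973), 171–174.

[7] J.C. Gittins and D.M. Jones, A dynamic allocation index for the sequential design of experiments, in *Progress in Statistics*, North-Holland, Amsterdam (1974), 241–266.

[8] D. Golovin, A. Gupta, A. Kumar and K. Tangwongsan, All-norms and all-$L_p$-norms approximation algorithms, *Proc. FSTTCS* (2008).

[9] A. Gupta, H. Jiang, Z. Scully and S. Singla, The Markovian price of information, *Proc. IPCO* (2019); arXiv:1902.07856.

[10] W. Höhn and T. Jacobs, On the performance of Smith's rule in single-machine scheduling with nonlinear cost, *ACM Trans. Algorithms* **11** (2015).

[11] A.R. Karlin, M.S. Manasse, L.A. McGeoch and S. Owicki, Competitive randomized algorithms for nonuniform problems, *Algorithmica* **11** (1994), 542–571.

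[12] R. Kleinberg, B. Waggoner and E.G. Weyl, Descending price optimally coordinates search, *Proc. ACM Conf. on Economics and Computation* (2016).

[13] E. Lenglart, Relation de domination entre deux processus, *Ann. Inst. H. Poincaré B* **13** (1977), 171–179.

[14] J. Li and D. Liu, Multi-token Markov game with switching costs, *Proc. SODA* (2022); arXiv:2107.05822.

[15] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, Oxford 2011.

[16] R. Weber, On the Gittins index for multiarmed bandits, *Ann. Appl. Probab.* **2** (1992), 1024–1033.
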